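\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{A short proof of regional output regulation for Koopman bilinear systems with matched disturbances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits a theorem of Kieboom, Bartzioka and Jafarian on single-input bilinear systems with a matched disturbance from a linear exosystem. The theorem states that a linear controller satisfying two internal model equations and a strict matrix inequality regulates the output on an ellipsoid of initial errors. First, we prove it by evaluating the matrix inequality at a single vector and applying the Cauchy--Schwarz inequality once. Petersen's lemma, Young's inequality and Schur complements are not needed. We then deduce local regulation of nonlinear systems that have an exact finite-dimensional Koopman representation meeting these conditions and an equilibrium with zero output at the origin. An example that can be checked by hand illustrates the result.
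\end{abstract}

\section{Introduction}
In output regulation, a controller must drive an error to zero while the plant is excited by an autonomous {\em exosystem}. For linear plants, the regulator equations \cite{francis1977} and the {\em internal model principle} \cite{francis1975} describe when and how this can be done. For nonlinear plants, the regulator equations become partial differential equations, and the design is harder \cite{huang2004}.

The Koopman operator \cite{koopman1931} offers another route. It describes a system through functions of its state, and a suitable finite family of such functions, when one exists, turns a control-affine plant into a bilinear one \cite{surana2016,goswami2017}. Kieboom, Bartzioka and Jafarian \cite{kbj} applied this to matched disturbances. Their main theorem \cite[Prop.~1]{kbj} concerns a single-input bilinear plant and a linear controller containing an internal model. It guarantees regulation on an ellipsoid, provided that a strict linear matrix inequality (LMI) holds.

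We give a shorter proof of this theorem, with the same LMI and the same ellipsoid. It rests on one identity. At a suitable vector, the quadratic form of the LMI {\em equals} the derivative of the Lyapunov function, cubic term included, plus a remainder that is nonnegative on the ellipsoid by Cauchy--Schwarz.

The LMI and the Lyapunov function come from Khlebnikov's work on bilinear stabilization \cite{khlebnikov2016}; see \cite{khlebnikov2017} for dynamic output feedback. That approach, followed in \cite{kbj} and extended to quadratic-bilinear systems in \cite{hemati2025}, regards the state in the bilinear term as an uncertainty and eliminates it with Petersen's lemma \cite{petersen1987}. Only the easy half of the lemma is required. Even with a scalar proof of that half, such as the one in \cite[Lemma~B.10]{lmi2026}, the argument needs a norm bound, Young's inequality and a Schur complement. This is the shortest earlier route we know, and our proof keeps only the first of its three steps. Evaluating an LMI at a state and an auxiliary signal is itself a standard device, familiar from the S-procedure \cite{boyd1994}. It is applied to discrete-time bilinear systems in \cite{strasser2023}, after two Schur complements and a dualization. Our contribution is a choice of vector for which the LMI of \cite{kbj} can be used as it stands.

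Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:main} contains the proofs and compares them with earlier ones. Section~\ref{sec:example} gives an example, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries and Problem Formulation}
\label{sec:prelim}
This section introduces the controller, the observables and the plant, mostly in the notation of \cite{kbj}.

\subsection{Linear Output Regulation}
The disturbance $v\in\mathbb{R}$ is produced by the exosystem
\begin{equation}\label{eq:exo}
\dot w=Sw,\qquad v=Ew,
\end{equation}
with $w\in\mathbb{R}^r$. The input $u\in\mathbb{R}$ is computed from the output error $y\in\mathbb{R}^l$ by the controller
\begin{equation}\label{eq:ctrl}
\dot\xi=F\xi+Gy,\qquad u=H\xi+\Gamma y,
\end{equation}
with $\xi\in\mathbb{R}^\nu$. For a linear plant with matrices $(A,B,C)$, the resulting closed-loop matrix is
\begin{equation}\label{eq:Ac}
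A_c=\begin{bmatrix}A+B\Gamma C&BH\\ GC&F\end{bmatrix}.
\end{equation}

\subsection{Koopman Operator Theory}
An observable is a real function $\psi$ of the state, taken here to be continuously differentiable. The Koopman operators of $\dot x=f(x)$ compose $\psi$ with the flow, and their generator sends $\psi$ to $\frac{\partial\psi}{\partial x}f$. If the generator maps the span of $\psi_1,\dots,\psi_M$ into itself, then $\Psi=[\psi_1,\dots,\psi_M]^T$ evolves linearly along trajectories.

\subsection{Problem Formulation}
The plant is
\begin{equation}\label{eq:plant}
\dot x=f(x)+g(x)(u+v),\qquad y=h(x),
\end{equation}
where $f$, $g$ and $h$ are smooth on an open set $X\subseteq\mathbb{R}^n$. The controller \eqref{eq:ctrl} should stabilize the loop when $v=0$, and should achieve $y(t)\to0$ when $v$ is given by \eqref{eq:exo}.

\section{Nonlinear matched input disturbance rejection}
\label{sec:main}
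We begin with the known bilinear representation \cite{surana2016,goswami2017,kbj}. It is needed only for Corollary~\ref{cor}, and we include its proof for completeness.

\begin{lemma}\label{lem}
Let $\mathcal{D}=\{\psi_1,\dots,\psi_M\}$ be observables on $X$ such that
\begin{enumerate}
\item each $\frac{\partial\psi_i}{\partial x}f$ lies in $\operatorname{span}(\mathcal{D})$,
\item each $\frac{\partial\psi_i}{\partial x}g$ is a constant plus an element of $\operatorname{span}(\mathcal{D})$,
\item each component of $h$ lies in $\operatorname{span}(\mathcal{D})$,
\item each coordinate $x_j$ lies in $\operatorname{span}(\mathcal{D})$.
\end{enumerate}
Then there are matrices $A,B,N,C,K$ such that, along every solution of \eqref{eq:plant}, $z=\Psi(x)$ satisfies $x=Kz$ and
\begin{equation}\label{eq:bil}
\dot z=Az+(B+Nz)(u+v),\qquad y=Cz.
\end{equation}
\end{lemma}

\begin{proof}
In matrix form, the four properties read $\frac{\partial\Psi}{\partial x}f=A\Psi$, $\frac{\partial\Psi}{\partial x}g=B+N\Psi$, $h=C\Psi$ and $x=K\Psi(x)$. The chain rule gives \eqref{eq:bil}.
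\end{proof}

\subsection{Bilinear matched input disturbance rejection}
In this subsection, \eqref{eq:bil} is an arbitrary single-input bilinear system on $\mathbb{R}^M$.

\begin{problem}[Regional bilinear output regulation]\label{prob}
For the interconnection of \eqref{eq:exo}, \eqref{eq:ctrl} and \eqref{eq:bil}, and a compact set of initial errors, establish two properties. Without disturbance, the set contains an asymptotically stable equilibrium that attracts all of its points. With the disturbance, $y(t)\to0$ for every initial error in the set.
\end{problem}

Given matrices $\Sigma\in\mathbb{R}^{\nu\times r}$ and $W=W^T\succ0$, define
\begin{gather*}
p=\begin{bmatrix}z\\ \xi-\Sigma w\end{bmatrix},\quad
\tilde N=\begin{bmatrix}N&0\\0&0\end{bmatrix},\quad
\tilde H=\begin{bmatrix}\Gamma C&H\end{bmatrix},\\
V(p)=p^TW^{-1}p,\qquad
\mathcal{I}=\{p\in\mathbb{R}^{M+\nu}:V(p)\le1\}.
\end{gather*}
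The next statement is \cite[Prop.~1]{kbj}, with an explicit rate.

\begin{proposition}\label{prop}
Suppose that $\Sigma$, $W=W^T\succ0$ and $\epsilon>0$ satisfy
\begin{enumerate}
\item $\Sigma S=F\Sigma$,
\item $H\Sigma+E=0$,
\item the matrix inequality
\begin{equation}\label{eq:lmi}
L:=\begin{bmatrix}
WA_c^T+A_cW+\epsilon\tilde NW\tilde N^T&W\tilde H^T\\
\tilde HW&-\epsilon
\end{bmatrix}\prec0.
\end{equation}
\end{enumerate}
Let $\alpha=\lambda_{\min}(-L)/\lambda_{\max}(W)>0$. Then every solution of \eqref{eq:exo}, \eqref{eq:ctrl}, \eqref{eq:bil} with $p(0)\in\mathcal{I}$ exists for all $t\ge0$ and obeys
\begin{equation}\label{eq:decay}
V(p(t))\le e^{-\alpha t}\,V(p(0)).
\end{equation}
In particular, the controller \eqref{eq:ctrl} solves Problem~\ref{prob} on $\mathcal{I}$.
\end{proposition}

\begin{proof}
Condition 2 gives $u+v=\tilde Hp$, and condition 1 gives $\frac{d}{dt}(\xi-\Sigma w)=F(\xi-\Sigma w)+GCz$. Hence
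\[
\dot p=A_cp+(\tilde Hp)\,\tilde Np .
\]
Put $q=W^{-1}p$, $a=\tilde N^Tq$ and $\tau=a^Tp$, so that
\[
\dot V=2q^T\dot p=2q^TA_cp+2\tau\tilde Hp .
\]
Since $Wq=p$, multiplying out yields
\begin{align}
\begin{bmatrix}q\\ \tau\end{bmatrix}^T\!L\begin{bmatrix}q\\ \tau\end{bmatrix}
&=2q^TA_cp+\epsilon\,a^TWa+2\tau\tilde Hp-\epsilon\tau^2\nonumber\\
&=\dot V+\epsilon\,(a^TWa-\tau^2).\label{eq:key}
\end{align}
By Cauchy--Schwarz, $\tau^2=(a^TWq)^2\le(a^TWa)\,V$, so the last term of \eqref{eq:key} is nonnegative on $\mathcal{I}$. As $V=q^TWq$, we obtain
\begin{equation}\label{eq:Vdot}
\dot V\le-\lambda_{\min}(-L)\,\|q\|^2\le-\alpha V\qquad\text{on }\mathcal{I}.
\end{equation}

A solution starting in $\mathcal{I}$ stays there. Indeed, if $V>1$ at some time, then $\dot V\ge0$ at the last earlier time with $V=1$, contrary to \eqref{eq:Vdot}. Thus $p$ is bounded, the solution exists for all $t\ge0$, and integrating \eqref{eq:Vdot} gives \eqref{eq:decay}. In particular, $y=Cz\to0$. The undisturbed loop is the case $w=0$, where $p=(z,\xi)$ and \eqref{eq:decay} shows that the origin is exponentially stable and attracts $\mathcal{I}$.
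\end{proof}

In \cite{kbj} it is also assumed that $(A,B)$ is stabilizable, that $(A,C)$ is detectable and that $S^T=-S$. The proof above does not invoke these assumptions. The initial set in \cite{kbj} is the part of $\mathcal{I}$ lying in the state domains, so it is covered in full, boundary included.

\subsection{Local regulation of the nonlinear system}
We now recover \cite[Cor.~1]{kbj}, spelling out the role of the domain $X$ and the meaning of ``local''.

\begin{corollary}\label{cor}
Let \eqref{eq:plant} satisfy the hypotheses of Lemma~\ref{lem}, and let the conditions of Proposition~\ref{prop} hold for its representation \eqref{eq:bil}. Consider the loop \eqref{eq:exo}, \eqref{eq:ctrl}, \eqref{eq:plant}, with $z=\Psi(x)$.
\begin{enumerate}
\item A solution with $p(0)\in\mathcal{I}$ obeys \eqref{eq:decay} as long as it exists in $X$. If it does so for all $t\ge0$, which is automatic when $X=\mathbb{R}^n$, then $x$ and $y$ tend to zero exponentially.
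\item If $0\in X$, $f(0)=0$ and $h(0)=0$, then every solution with $(x(0),\xi(0)-\Sigma w(0))$ sufficiently small has $p(0)\in\mathcal{I}$ and exists in $X$ for all $t\ge0$. Moreover, the origin of the undisturbed loop is asymptotically stable.
\end{enumerate}
\end{corollary}

\begin{proof}
By Lemma~\ref{lem}, $z$ solves \eqref{eq:bil}, so \eqref{eq:decay} holds. This bounds $x=Kz$, $y=Cz$ and $\xi-\Sigma w$ by a constant times $e^{-\alpha t/2}\|p(0)\|$, which proves the first claim.

For the second, $A\Psi(0)=\frac{\partial\Psi}{\partial x}(0)f(0)=0$ and $C\Psi(0)=h(0)=0$. Hence $p_*=(\Psi(0),0)$ satisfies $A_cp_*=0$. The matrix $WA_c^T+A_cW$ is negative definite by \eqref{eq:lmi}, and its quadratic form vanishes at $W^{-1}p_*$. Therefore $\Psi(0)=0$. By continuity, small initial data give a small $p(0)$. The bound above then keeps $\xi-\Sigma w$ small and keeps $x$ in a small closed ball inside $X$. This gives existence for all $t\ge0$ and, for $w=0$, asymptotic stability.
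\end{proof}

The normalization $f(0)=0$, $h(0)=0$ is not stated in \cite{kbj}, but it costs nothing when $0\in X$. If even one solution with $p(0)\in\mathcal{I}$ exists for all $t\ge0$, then $\Psi(0)=\lim_{t\to\infty}z(t)=0$, and so $f(0)=KA\Psi(0)=0$ and $h(0)=C\Psi(0)=0$.

\subsection*{Comparison with earlier proofs}
The proof in \cite{kbj} strengthens $\dot V<0$ to a state-dependent matrix inequality, transforms it by a congruence, and cites a variant of Petersen's lemma from \cite{khlebnikov2016}. The part of that lemma which is needed is isolated in \cite[Remark~2]{hemati2025}. Reduced to scalars and written in our notation, this route has three steps:
\begin{enumerate}
\item the norm bound $\tau^2\le a^TWa$ on $\mathcal{I}$;
\item Young's inequality $2\tau\tilde Hp\le\epsilon\tau^2+\epsilon^{-1}(\tilde Hp)^2$, which together with step 1 gives $\dot V\le q^TRq$ for
\[
R=WA_c^T+A_cW+\epsilon\tilde NW\tilde N^T+\epsilon^{-1}W\tilde H^T\tilde HW;
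\]
\item a Schur complement, which turns \eqref{eq:lmi} into $R\prec0$.
\end{enumerate}
Steps 2 and 3 undo each other. The Schur complement maximizes the quadratic form of $L$ over its last coordinate, which removes the cross term. Young's inequality is then needed to bring that term back. Setting the last coordinate equal to $\tau$ makes the cross term exactly the cubic part of $\dot V$. Both steps and the matrix $R$ then disappear.

\section{Example}
\label{sec:example}
Consider the plant and controller
\[
\dot x=-x+u+v,\quad y=x+x^2,\quad \dot\xi=y,\quad u=-\xi,
\]
with a constant disturbance, so that $S=0$ and $E=1$. Conditions 1 and 2 of Proposition~\ref{prop} hold with $\Sigma=1$. The observables $\Psi=[x,\;x^2]^T$ give $\tilde H=[0\;\;0\;\;{-1}]$ and
\[
A_c=\begin{bmatrix}-1&0&-1\\0&-2&0\\1&1&0\end{bmatrix},\qquad
\tilde N=\begin{bmatrix}0&0&0\\2&0&0\\0&0&0\end{bmatrix}.
\]
Choose
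\[
\epsilon=\frac12,\qquad
W=\frac1{20}\begin{bmatrix}2&0&-1\\0&2&0\\-1&0&3\end{bmatrix}\succ0 .
\]
For $\zeta\in\mathbb{R}^4$, direct expansion shows that
\[
-20\,\zeta^TL\zeta=\zeta_1^2+(\zeta_1-\zeta_4)^2+(2\zeta_2-\zeta_3)^2+(\zeta_3+3\zeta_4)^2,
\]
so $L\prec0$. Write $\eta=\xi-w$. By Corollary~\ref{cor}, $x$, $\eta$ and $y$ tend to zero exponentially whenever
\[
12x^2+10x^4+8x\eta+8\eta^2\le1
\]
at $t=0$. Convergence of the state cannot be global, since $(x,\eta)=(-1,1)$ is a second equilibrium.

\section{Conclusion}
\label{sec:conclusion}
We derived the regional regulation theorem of \cite{kbj} from the identity \eqref{eq:key} and one use of the Cauchy--Schwarz inequality. The argument keeps the original matrix inequality and ellipsoid, and it supplies a decay rate. As in \cite{kbj}, it concerns a scalar input and a matched disturbance, and the nonlinear conclusion requires an exact Koopman representation.

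\end{document}
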